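\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\tos}{\stackrel{d^*}{\longrightarrow}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Validity of a Frequency Domain Bootstrap]{A Short Proof of Validity for the Frequency Domain Bootstrap of General Stationary Processes}
\author{Claude}
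\date{Autonomous unpublished manuscript}

\begin{abstract}
Meyer, Paparoditis and Kreiss showed that convolved bootstrapped periodograms of subsamples consistently estimate the distributions of spectral means and ratio statistics, for linear and nonlinear stationary processes alike. We give a short proof of their theorem. Adding five independent copies of the process, weighted by the fifth roots of unity, reduces the required eighth order cumulant calculation to an identity with five terms. Asymptotic normality in the bootstrap world then follows from a crude fourth moment bound, without any limit theorem for the subsample statistics. The argument allows data-dependent weight functions, so that ratio statistics and the hybrid periodogram bootstrap follow directly. Summability of cumulants is used only for the orders two, four and eight, as in the original statement.
\end{abstract}

\maketitle

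\section{Introduction}

Many statistics of a time series $X_1,\ldots,X_n$ are weighted integrals of the periodogram
\[
I_n(\lambda)=\frac{1}{2\pi n}\Big|\sum_{t=1}^n X_te^{-i\lambda t}\Big|^2,\qquad \lambda\in[-\pi,\pi],
\]
or ratios of such integrals. The multiplicative bootstrap studied by Franke and H\"ardle (1992) and Dahlhaus and Janas (1996) replaces the periodogram ordinates by independent random variables. It therefore misses the part of the limiting variance that comes from their small correlations. Meyer, Paparoditis and Kreiss (2018), abbreviated MPK below, recovered this part by resampling whole periodograms of subsamples of length $b$. Their main result, Theorem 4.4, says that this procedure is consistent when $b^3/n\to0$. Their Theorem 4.5 deduces the same for a hybrid procedure, which is the focus of the journal version, Meyer et al.~(2020). Multivariate and functional versions are due to Meyer and Paparoditis (2023) and Rademacher et al.~(2026).

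The proof of MPK has two long parts. The first shows that the empirical covariances of the subsample periodograms are close to the true ones. It splits the error into several multiple sums and estimates them case by case, ending with the indecomposable partitions of eight variables. The second part verifies Lindeberg's condition. For this the estimated weights are removed, a central limit theorem is transferred to the discretized subsample statistic, and uniform integrability is deduced through a Skorokhod representation.

Other work approaches the problem through subsampling. Tewes et al.~(2019) showed that, under a Lindeberg condition, a convolved subsampling distribution has the right normal limit exactly when its variance is consistent. Both conditions still have to be checked in an application. Yu et al.~(2023) used subsampling to relax the moment and block length conditions for frequency domain bootstraps. In the form given to this approach by Bera et al.~(2025, Assumptions 3 and 4, Theorem 3.1), on which our description relies, variance consistency is proved for a fixed weight function and statistics from distant blocks are assumed to be asymptotically independent. The theorem of MPK makes no such assumption, and its weights depend on the data.

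We replace both long parts. For the first, we add five independent copies of the process, weighted by the fifth roots of unity, a device borrowed from the formula for cumulants of Good (1975, 1977). Only five products survive in the relevant eighth moment, a single estimate bounds them, and a conditional expectation leads back to the original process. For the second, we observe that the triangle inequality over the frequencies already bounds the fourth order Lyapunov sum by $\cO_P(b^3/n)$. This bound ignores all cancellation, so estimated weights do not affect it. From MPK we keep the idea of comparing empirical and true covariances entry by entry. None of their lemmas is assumed. Besides elementary probability, we use only the basic algebra of cumulants and the Berry--Esseen inequality for independent summands.

Section \ref{sec_means} introduces the statistics and the assumptions on the process, and Section \ref{sec_procedure} recalls the bootstrap procedures. The results are stated in Section \ref{sec_validity} and proved in the Appendix.

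\section{Spectral Means and Ratio Statistics}\label{sec_means}

The conditions on the process and on the weight function are those of MPK.

\begin{assumption}\label{assu_1}\leavevmode
\begin{enumerate}
\item[(i)] The real process $(X_t)_{t\in\Z}$ is strictly stationary, with $EX_0=0$ and $EX_0^8<\infty$. Its autocovariances $\gamma(h)$ and its cumulants satisfy
\begin{gather*}
\sum_{h\in\Z}(1+|h|)|\gamma(h)|<\infty,\qquad
\sum_{h\in\Z^7}|\cum(X_0,X_{h_1},\ldots,X_{h_7})|<\infty,\\
\sum_{h\in\Z^3}(1+|h_1|+|h_2|+|h_3|)\,|\cum(X_0,X_{h_1},X_{h_2},X_{h_3})|<\infty,
\end{gather*}
and its spectral density $f$ is bounded away from zero.
\item[(ii)] The function $\varphi:[-\pi,\pi]\to\R$ has bounded variation.
\end{enumerate}
\end{assumption}

For a weight $\psi$ of bounded variation, write $M(\psi,g)=\int_{-\pi}^{\pi}\psi(\lambda)g(\lambda)\,d\lambda$. The centered spectral mean statistic and ratio statistic are
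\[
L_n(\psi)=\sqrt n\big(M(\psi,I_n)-M(\psi,f)\big),\qquad
L_{n,R}=\sqrt n\Big(\frac{M(\varphi,I_n)}{M(1,I_n)}-\frac{M(\varphi,f)}{M(1,f)}\Big).
\]
With the fourth order cumulant spectral density
\[
f_4(\theta_1,\theta_2,\theta_3)=\frac1{(2\pi)^3}\sum_{h\in\Z^3}\cum(X_0,X_{h_1},X_{h_2},X_{h_3})\,e^{-i(h_1\theta_1+h_2\theta_2+h_3\theta_3)},
\]
put $\tau^2(\psi)=\tau_1^2(\psi)+\tau_2(\psi)$, where
\begin{align*}
\tau_1^2(\psi)&=2\pi\int_{-\pi}^{\pi}\psi(\lambda)\big(\psi(\lambda)+\psi(-\lambda)\big)f(\lambda)^2\,d\lambda,\\
\tau_2(\psi)&=2\pi\int_{-\pi}^{\pi}\int_{-\pi}^{\pi}\psi(\lambda)\psi(\theta)f_4(\lambda,\theta,-\theta)\,d\lambda\,d\theta .
\end{align*}
As in MPK, the central limit theorem
\begin{equation}\label{CLT}
L_n(\psi)\tod\cN\big(0,\tau^2(\psi)\big),\qquad \tau^2(\psi)>0,
\end{equation}
is a hypothesis. They apply it to $\psi=\varphi$ for spectral means, and to
\[
w=\varphi\,M(1,f)-M(\varphi,f)
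\]
for ratio statistics. Positivity of the variance is implicit in their paper, which divides by the limiting standard deviation.

We have $L_{n,R}=L_n(w)/\big(M(1,I_n)M(1,f)\big)$. Moreover, $M(1,I_n)=n^{-1}\sum_{t=1}^nX_t^2$ tends to $M(1,f)$ in probability, because $\Cov(X_0^2,X_h^2)$ is summable. Hence \eqref{CLT} for $w$ gives
\begin{equation}\label{CLTR}
L_{n,R}\tod\cN(0,\tau_R^2),\qquad \tau_R^2=\tau^2(w)/M(1,f)^4 .
\end{equation}

\section{The frequency domain bootstrap procedures}\label{sec_procedure}

Both procedures below are due to MPK. We write them as functions of the weight. Let $\widehat f_n$ be an estimator of $f$, and let $\lambda_{j,m}=2\pi j/m$ and $\G(m)=\{j\in\Z:1\le|j|\le[m/2]\}$. The symbols $P^*$, $E^*$ and $\Var^*$ refer to the conditional law given the data.

\medskip
\noindent{\bf Convolved bootstrapped periodograms of subsamples}
\begin{enumerate}
\item Let $n=bk$ with integers $b,k$, and let $N=n-b+1$. For $j\in\G(b)$ abbreviate $\lambda_j=\lambda_{j,b}$ and compute
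\[
I_{t,j}=\frac1{2\pi b}\Big|\sum_{s=1}^bX_{t+s-1}e^{-i\lambda_js}\Big|^2\quad(1\le t\le N),\qquad
\widetilde f_j=\frac1N\sum_{t=1}^NI_{t,j}.
\]
\item Draw $i_1^*,\ldots,i_k^*$ independently and uniformly from $\{1,\ldots,N\}$, and set
\[
I_j^*=\frac{\widehat f_n(\lambda_j)}{\widetilde f_j}\cdot\frac1k\sum_{r=1}^kI_{i_r^*,j}.
\]
\item With all sums taken over $j\in\G(b)$, the bootstrap statistics are
\begin{align*}
L_n^*(\psi)&=\sqrt n\,\frac{2\pi}b\sum_j\psi(\lambda_j)\big(I_j^*-\widehat f_n(\lambda_j)\big),\\
L_{n,R}^*&=\sqrt n\,\Bigg(\frac{\sum_j\varphi(\lambda_j)I_j^*}{\sum_jI_j^*}-\frac{\sum_j\varphi(\lambda_j)\widehat f_n(\lambda_j)}{\sum_j\widehat f_n(\lambda_j)}\Bigg).
\end{align*}
\end{enumerate}

For $m\in\{b,n\}$, the plug-in versions of $M(\psi,f)$ and $w$ are
\[
A_m(\psi)=\frac{2\pi}m\sum_{j\in\G(m)}\psi(\lambda_{j,m})\widehat f_n(\lambda_{j,m}),\qquad w_m=\varphi\,A_m(1)-A_m(\varphi).
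\]
Since $2\pi b^{-1}\sum_j\psi(\lambda_j)I_j^*=A_b(\psi)+n^{-1/2}L_n^*(\psi)$, taking a common denominator gives
\begin{equation}\label{ratio}
L_{n,R}^*=\frac{L_n^*(w_b)}{A_b(1)\big(A_b(1)+n^{-1/2}L_n^*(1)\big)} .
\end{equation}

\medskip
\noindent{\bf The hybrid periodogram bootstrap}
\begin{enumerate}
\item Independently of everything else, draw i.i.d.\ standard exponential variables $U_1^*,\ldots,U^*_{[n/2]}$. With $U_{-j}^*=U_j^*$, let
\[
V_n^*(\psi)=\frac{2\pi}{\sqrt n}\sum_{j\in\G(n)}\psi(\lambda_{j,n})\widehat f_n(\lambda_{j,n})(U_j^*-1).
\]
\item For weights $\psi$ and $\chi$, define
\begin{align*}
c_n(\chi)&=\frac{4\pi^2}b\sum_{j\in\G(b)}\chi(\lambda_j)\big(\chi(\lambda_j)+\chi(-\lambda_j)\big)\widehat f_n(\lambda_j)^2\Big(\frac1N\sum_{t=1}^N\frac{I_{t,j}^2}{\widetilde f_j^{\,2}}-1\Big),\\
\rho_n(\psi,\chi)&=\Big(1+\frac{\Var^*(L_n^*(\chi))-c_n(\chi)}{\Var^*(V_n^*(\psi))}\Big)^{1/2}.
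\end{align*}
\item The hybrid statistics are
\[
\widetilde V_n^*=\rho_n(\varphi,\varphi)V_n^*(\varphi),\qquad
\widetilde V_{n,R}^*=\frac{\rho_n(w_n,w_b)\,V_n^*(w_n)}{A_n(1)\big(A_n(1)+n^{-1/2}V_n^*(1)\big)} .
\]
\end{enumerate}

A statistic is set to zero if a denominator vanishes or a radicand is negative. The proofs show that this has probability tending to zero in all cases considered.

\section{Bootstrap Validity}\label{sec_validity}

Two further assumptions concern the block length and the spectral density estimator.

\begin{assumption}\label{assu_2}
$b\to\infty$ and $b^3/n\to0$, as $n\to\infty$.
\end{assumption}

\begin{assumption}\label{assu_3}
$\sup_{\lambda\in[-\pi,\pi]}|\widehat f_n(\lambda)-f(\lambda)|=o_P(1)$.
\end{assumption}

MPK also require $\ln(N)/b\to0$, which we do not need. Below, $C$ denotes constants that depend at most on the law of $(X_t)$. The first lemma contains all the work involving eighth moments.

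\begin{lemma}\label{lemma1}
Let Assumption \ref{assu_1} hold, and let $Z_t=\sum_{s=1}^ba_sX_{t+s-1}$ with real coefficients $|a_s|\le b^{-1/2}$. Then $EZ_t^8\le C$ and
\[
\Var\Big(\frac1N\sum_{t=1}^NZ_t^p\Big)\le\frac{Cb}N,\qquad p=1,2,4 .
\]
\end{lemma}

The second lemma concerns the true and the empirical covariances
\[
S_{jl}=\Cov(I_{1,j},I_{1,l}),\qquad \widehat S_{jl}=\frac1N\sum_{t=1}^NI_{t,j}I_{t,l}-\widetilde f_j\widetilde f_l .
\]
Part (i) corresponds to Lemma 4.1 of MPK. Part (ii) is classical, see Brillinger (1981, Theorem 4.3.2) and Krogstad (1982), and we include its short proof. Put $\delta_{jl}=\mathbf 1_{\{j\equiv l\}}+\mathbf 1_{\{j\equiv-l\}}$, with congruences modulo $b$.

\begin{lemma}\label{lemma2}
Under Assumption \ref{assu_1}, uniformly in $j,l\in\G(b)$,
\begin{enumerate}
\item[(i)] $EI_{1,j}^4\le C$, \ $\Var(\widetilde f_j)\le Cb/N$ \ and \ $E|\widehat S_{jl}-S_{jl}|\le C\sqrt{b/N}$;
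\item[(ii)] $EI_{1,j}=f(\lambda_j)+\cO(b^{-1})$ and
\[
S_{jl}=\delta_{jl}\big(f(\lambda_j)^2+\cO(b^{-1})\big)+\frac{2\pi}bf_4(\lambda_j,\lambda_l,-\lambda_l)+\cO(b^{-2}).
\]
\end{enumerate}
\end{lemma}

For $v>0$ we write $T_n^*\tos\cN(0,v)$ if $\sup_x|P^*(T_n^*\le x)-\Phi(x/\sqrt v)|=o_P(1)$, where $\Phi$ is the standard normal distribution function. The next result treats fixed and estimated weights together.

\begin{proposition}\label{prop1}
Suppose that Assumptions \ref{assu_1}--\ref{assu_3} hold. Let $\psi$ have bounded variation, and let $\psi_n$ be weights, possibly depending on the data, with $\sup_\lambda|\psi_n(\lambda)-\psi(\lambda)|=o_P(1)$. Then
\begin{enumerate}
\item[(i)] $\Var^*(L_n^*(\psi_n))\toP\tau^2(\psi)$;
\item[(ii)] $L_n^*(\psi_n)\tos\cN(0,\tau^2(\psi))$, provided that $\tau^2(\psi)>0$.
\end{enumerate}
\end{proposition}

The main theorem of MPK follows, and so does its hybrid companion.

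\begin{theorem}[MPK, Theorem 4.4]\label{theorem1}
Under Assumptions \ref{assu_1}--\ref{assu_3},
\begin{enumerate}
\item[(i)] $\Var^*(L_n^*(\varphi))\toP\tau^2(\varphi)$;
\item[(ii)] $\sup_x|P^*(L_n^*(\varphi)\le x)-P(L_n(\varphi)\le x)|=o_P(1)$, if \eqref{CLT} holds for $\varphi$;
\item[(iii)] $\sup_x|P^*(L_{n,R}^*\le x)-P(L_{n,R}\le x)|=o_P(1)$, if \eqref{CLT} holds for $w$.
\end{enumerate}
\end{theorem}

\begin{theorem}[MPK, Theorem 4.5]\label{theorem2}
Theorem \ref{theorem1} remains true with $\widetilde V_n^*$ in place of $L_n^*(\varphi)$ and $\widetilde V_{n,R}^*$ in place of $L_{n,R}^*$, where in part (i) we suppose that $\tau^2(\varphi)>0$.
\end{theorem}

\begin{remark}
The five copies also settle a point of rigor. A direct expansion of $\Var(N^{-1}\sum_tI_{t,j}I_{t,l})$ contains cumulants of orders three, five and six. MPK state that pair partitions dominate, but do not estimate these terms, and Assumption \ref{assu_1} does not make all of them summable.

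For an example, add small polynomials on $[-1,1]$ to the standard normal density, to obtain two laws whose first eight cumulants are standard normal except that the third equals $\pm a$, with $a>0$ small. Choose one of the two by a fair coin and draw the $X_t$ independently from it. Only the third order conditional cumulants are random, and a set of two, four or eight elements cannot be split into triples. By the conditioning formula of Brillinger (1969), the joint cumulants of these three orders are therefore those of Gaussian white noise. Yet $\cum(X_0,X_0,X_0,X_h,X_h,X_h)=a^2$ for every $h\ne0$.

In the proof of Lemma \ref{lemma1} the odd orders cancel, and the sixth order term only has to be bounded.
\end{remark}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use two textbook facts. First, joint cumulants are multilinear and additive over independent random vectors, and a joint moment is the sum, over all partitions of its factors, of the products of the cumulants of the blocks (Brillinger, 1981, Section 2.3). Second, if $\eta_r$ are finitely many independent centered variables with total variance $v>0$, then
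\begin{equation}\label{BE}
\sup_x\Big|P\Big(\sum_r\eta_r\le x\Big)-\Phi\Big(\frac x{\sqrt v}\Big)\Big|
\le\frac{6}{v^{3/2}}\sum_rE|\eta_r|^3\le\frac6v\Big(\sum_rE\eta_r^4\Big)^{1/2}.
\end{equation}
This is the Berry--Esseen inequality (Feller, 1971, Section XVI.5) followed by the Cauchy--Schwarz inequality. Slutsky's lemma applies to $\tos$, as one sees by passing to almost surely convergent subsequences.

\bigskip
\noindent{\sc Proof of Lemma \ref{lemma1}:}
Let $Z^{(0)}=Z$, and let $Z^{(1)},\ldots,Z^{(4)}$ be copies of the process $Z$, independent of each other and of $X$. Define the stationary process
\[
Y_t=\sum_{m=0}^4\omega^mZ_t^{(m)},\qquad\omega=e^{2\pi i/5}.
\]
A joint cumulant with $p$ entries $Y_0$ and $q$ entries $\overline Y_t$ equals $\sum_{m=0}^4\omega^{m(p-q)}$ times the corresponding cumulant of $Z_0$ and $Z_t$. For $0\le p,q\le4$ it therefore vanishes unless $p=q$. Call its value in that case $\kappa_p=\kappa_p(t)$. Counting the partitions in which every block has equally many entries of each kind, we get
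\begin{equation}\label{moments}
\begin{aligned}
E(Y_0\overline Y_t)&=\kappa_1,\\
E(Y_0^2\overline Y_t^{\,2})&=\kappa_2+2\kappa_1^2,\\
E(Y_0^3\overline Y_t^{\,3})&=\kappa_3+9\kappa_2\kappa_1+6\kappa_1^3,\\
E(Y_0^4\overline Y_t^{\,4})&=\kappa_4+16\kappa_3\kappa_1+18\kappa_2^2+72\kappa_2\kappa_1^2+24\kappa_1^4 .
\end{aligned}
\end{equation}
By multilinearity,
\[
|\kappa_p(t)|\le\frac5{b^p}\sum_{s_1,\ldots,s_{2p}=1}^b\big|\cum(X_{s_1},\ldots,X_{s_p},X_{t+s_{p+1}},\ldots,X_{t+s_{2p}})\big| .
\]
Once $s_1$ is fixed, no vector of lags occurs twice in this sum. If we also sum over $t$, the same is true once $s_1$ and $s_{2p}$ are fixed. Assumption \ref{assu_1} thus gives
\begin{equation}\label{kappa}
\sup_t|\kappa_p(t)|\le Cb^{1-p}\le C,\qquad\sum_{t\in\Z}|\kappa_p(t)|\le Cb^{2-p}\le Cb,\qquad p=1,2,4 .
\end{equation}

Let $\mu=E|Y_0|^8$, which is finite. The third line of \eqref{moments} and H\"older's inequality give $|\kappa_3(t)|\le\mu^{3/4}+C$. The fourth line at $t=0$ then gives $\mu\le C+C\mu^{3/4}$. Hence $\mu\le C$ and $\sup_t|\kappa_3(t)|\le C$.

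In the first, second and fourth lines of \eqref{moments}, every product contains a factor $\kappa_1$, $\kappa_2$ or $\kappa_4$, and its other factors are bounded. So \eqref{kappa} yields
\begin{equation}\label{Ybound}
E\Big|\frac1N\sum_{t=1}^NY_t^p\Big|^2\le\frac1N\sum_{t\in\Z}\big|E(Y_0^p\overline Y_t^{\,p})\big|\le\frac{Cb}N,\qquad p=1,2,4 .
\end{equation}

Finally, condition on $X$. The difference $D_t=Y_t-Z_t$ is centered and independent of $X$. Thus $E(Y_t\mid X)=Z_t$, which implies $EZ_t^8\le\mu\le C$ and $E|D_t|^8\le C$. Likewise,
\begin{align*}
E(Y_t^2\mid X)&=Z_t^2+E(D_0^2),\\
E(Y_t^4\mid X)&=Z_t^4+6E(D_0^2)Z_t^2+4E(D_0^3)Z_t+E(D_0^4).
\end{align*}
Conditional expectation is a contraction in $L^2$, so \eqref{Ybound} gives the assertion for $p=1,2$. The case $p=4$ follows from these two cases, \eqref{Ybound} and the triangle inequality. \hfill$\square$

\bigskip
\noindent{\sc Proof of Lemma \ref{lemma2} $(i)$:}
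Taking real and imaginary parts writes $I_{t,j}$ as the sum of the squares of two real linear forms in $X_t,\ldots,X_{t+b-1}$, with coefficients bounded by $(2\pi b)^{-1/2}\le\frac12b^{-1/2}$. Lemma \ref{lemma1} gives the first two bounds at once. It also applies to the sum and the difference of any two such forms. Hence the identity
\[
12u^2v^2=(u+v)^4+(u-v)^4-2u^4-2v^4
\]
shows that $\Var(N^{-1}\sum_tI_{t,j}I_{t,l})\le Cb/N$. By the Cauchy--Schwarz inequality,
\[
E\big|\widetilde f_j\widetilde f_l-E\widetilde f_j\,E\widetilde f_l\big|
\le\big(\Var(\widetilde f_j)\,E\widetilde f_l^{\,2}\big)^{1/2}+E\widetilde f_j\,\big(\Var(\widetilde f_l)\big)^{1/2}\le C\sqrt{b/N}.
\]
Since $E\widetilde f_j=EI_{1,j}$, the third bound follows. \hfill$\square$

\bigskip
\noindent{\sc Proof of Lemma \ref{lemma2} $(ii)$:}
Let $d_j=(2\pi b)^{-1/2}\sum_{s=1}^bX_se^{-i\lambda_js}$. For $q\in\{1,3\}$, stationarity gives
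\begin{multline*}
\cum(d_{j_0},\ldots,d_{j_q})=(2\pi b)^{-(q+1)/2}\sum_{h\in\Z^q}\cum(X_0,X_{h_1},\ldots,X_{h_q})\\
\times e^{-i(h_1\lambda_{j_1}+\cdots+h_q\lambda_{j_q})}\sum_se^{-is(\lambda_{j_0}+\cdots+\lambda_{j_q})},
\end{multline*}
where $s$ is restricted by $s,s+h_1,\ldots,s+h_q\in\{1,\ldots,b\}$. Extending the last sum to all $1\le s\le b$ adds at most $|h_1|+\cdots+|h_q|$ terms and turns it into $b\,\mathbf 1_{\{j_0+\cdots+j_q\equiv0\}}$. By Assumption \ref{assu_1}, therefore,
\begin{align*}
E(d_jd_{-l})&=f(\lambda_j)\mathbf 1_{\{j\equiv l\}}+\cO(b^{-1}),\\
\cum(d_{-j},d_j,d_l,d_{-l})&=\frac{2\pi}bf_4(\lambda_j,\lambda_l,-\lambda_l)+\cO(b^{-2}).
\end{align*}
It remains to insert these into $EI_{1,j}=E(d_jd_{-j})$ and
\[
S_{jl}=|E(d_jd_{-l})|^2+|E(d_jd_l)|^2+\cum(d_{-j},d_j,d_l,d_{-l}),
\]
which holds because the $d_j$ are centered. \hfill$\square$

\bigskip
\noindent{\sc Proof of Proposition \ref{prop1} $(i)$:}
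The indices $j,l$ range over $\G(b)$, which has at most $b$ elements. By Lemma \ref{lemma2},
\[
E\sum_j\big(\widetilde f_j-f(\lambda_j)\big)^2\le C\big(b^2/N+1/b\big)\longrightarrow0 .
\]
As $f$ is bounded away from zero, Assumption \ref{assu_3} shows that $\widehat f_n(\lambda_j)/\widetilde f_j\to1$ in probability, uniformly in $j$. So $g_j=\psi_n(\lambda_j)\widehat f_n(\lambda_j)/\widetilde f_j$ satisfies $\max_j|g_j-\psi(\lambda_j)|=o_P(1)$. By definition,
\begin{equation}\label{iid}
L_n^*(\psi_n)=\sum_{r=1}^k\xi_{i_r^*},\qquad\xi_t=\frac{2\pi}{\sqrt n}\sum_jg_j\big(I_{t,j}-\widetilde f_j\big),
\end{equation}
and the summands are conditionally i.i.d.\ and centered. Lemma \ref{lemma2} also gives
\begin{equation}\label{entrywise}
\frac1b\sum_{j,l}|S_{jl}|=\cO(1),\qquad\frac1b\sum_{j,l}|\widehat S_{jl}-S_{jl}|=\cO_P\big(\sqrt{b^3/N}\big)=o_P(1).
\end{equation}
Consequently,
\begin{align*}
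\Var^*(L_n^*(\psi_n))&=\frac{4\pi^2}b\sum_{j,l}g_jg_l\widehat S_{jl}
=\frac{4\pi^2}b\sum_{j,l}\psi(\lambda_j)\psi(\lambda_l)S_{jl}+o_P(1)\\
&=\frac{4\pi^2}b\sum_j\psi(\lambda_j)\big(\psi(\lambda_j)+\psi(-\lambda_j)\big)f(\lambda_j)^2\\
&\qquad+\frac{8\pi^3}{b^2}\sum_{j,l}\psi(\lambda_j)\psi(\lambda_l)f_4(\lambda_j,\lambda_l,-\lambda_l)+o_P(1).
\end{align*}
The last step is Lemma \ref{lemma2} (ii); for even $b$, the four entries with $|j|=|l|=b/2$ contribute only $\cO(b^{-1})$. The two sums are Riemann sums, and they converge to $\tau_1^2(\psi)$ and $\tau_2(\psi)$. \hfill$\square$

\bigskip
\noindent{\sc Proof of Proposition \ref{prop1} $(ii)$:}
Minkowski's inequality and $EI_{1,j}^4\le C$ give $E\big(\sum_j|I_{t,j}-\widetilde f_j|\big)^4\le Cb^4$. Since $\max_j|g_j|=\cO_P(1)$ and $k=n/b$,
\[
\sum_{r=1}^kE^*\xi_{i_r^*}^4\le\frac{(2\pi)^4k}{n^2}\,\max_j|g_j|^4\cdot\frac1N\sum_{t=1}^N\Big(\sum_j|I_{t,j}-\widetilde f_j|\Big)^4=\cO_P\Big(\frac{b^3}n\Big)=o_P(1).
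\]
Now apply \eqref{BE} conditionally to \eqref{iid}, and use part (i). \hfill$\square$

\bigskip
\noindent{\sc Proof of Theorem \ref{theorem1}:}
The limits in \eqref{CLT} and \eqref{CLTR} are continuous, so the distribution functions converge uniformly. Parts (i) and (ii) thus follow from Proposition \ref{prop1} with $\psi_n=\psi=\varphi$.

For (iii), Assumption \ref{assu_3} gives $A_b(1)\toP M(1,f)$ and $A_b(\varphi)\toP M(\varphi,f)$, whence $\sup_\lambda|w_b(\lambda)-w(\lambda)|=o_P(1)$. By Proposition \ref{prop1}, $L_n^*(w_b)\tos\cN(0,\tau^2(w))$, while $n^{-1/2}L_n^*(1)$ has conditional mean zero and conditional variance $\cO_P(n^{-1})$. Slutsky's lemma and \eqref{ratio} give $L_{n,R}^*\tos\cN(0,\tau_R^2)$, which is the limit in \eqref{CLTR}. \hfill$\square$

\bigskip
\noindent{\sc Proof of Theorem \ref{theorem2}:}
Let $\psi_n$ and $\psi$ be as in Proposition \ref{prop1}, with $\tau^2(\psi)>0$. As in MPK, combine the terms $j$ and $-j$ of $V_n^*(\psi_n)$. This gives conditionally independent centered summands. Their fourth moments add up to $\cO_P(n^{-1})$, and their total variance converges in probability to
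\[
2\pi\int_0^\pi\big(\psi(\lambda)+\psi(-\lambda)\big)^2f(\lambda)^2\,d\lambda=\tau_1^2(\psi).
\]
This limit is positive. Otherwise $\psi$ would be odd almost everywhere, and $\tau_2(\psi)$ would vanish too, because $f_4(\lambda,\theta,-\theta)$ is even in $\theta$. By \eqref{BE}, $V_n^*(\psi_n)\tos\cN(0,\tau_1^2(\psi))$.

Let $\chi_n$ be a second sequence of weights that converges uniformly to $\psi$ in probability. The last bracket in the definition of $c_n$ equals $\widehat S_{jj}/\widetilde f_j^{\,2}$, and $\widehat f_n(\lambda_j)/\widetilde f_j\to1$ uniformly in probability. So \eqref{entrywise} and Lemma \ref{lemma2} (ii) give $c_n(\chi_n)\toP\tau_1^2(\psi)$. With Proposition \ref{prop1} (i), we obtain
\[
\rho_n(\psi_n,\chi_n)^2\toP\tau^2(\psi)/\tau_1^2(\psi).
\]
Hence $\rho_n(\psi_n,\chi_n)V_n^*(\psi_n)\tos\cN(0,\tau^2(\psi))$, and its conditional variance tends to $\tau^2(\psi)$ in probability. The choice $\psi_n=\chi_n=\varphi$ proves (i) and (ii). For (iii) take $\psi_n=w_n$ and $\chi_n=w_b$. The denominator of $\widetilde V_{n,R}^*$ is handled as in the preceding proof, since $A_n(1)\toP M(1,f)$ and $\Var^*(V_n^*(1))=\cO_P(1)$. \hfill$\square$

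\end{document}
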